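# Rate of Convergence of Simultaneous Schmidt Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Vector Weak Greedy Algorithm with the bilinear dictionary expands $N$ kernels in one common sequence of products $u(x)v(y)$. We study its error after $m$ steps, in the worst case over all realizations and all kernels of nuclear norm at most one. For a weakness parameter $1/2\le t\le1$ we show that, up to factors polynomial in $N$, this error is $m^{-\Theta(\gamma)}$, where

$$\gamma=\min\Big\{1,\ \frac1{\sqrt N}+\frac1N\ln\min\Big(m,\frac1{1-t}\Big)\Big\}.$$

For $t=1$ the optimal order $m^{-1/2}$ holds for every $N$, but the best constant grows exponentially with $N$. For fixed $t<1$ and large $N$, kernels of finite rank show that the exponent known for general dictionaries has the correct order $N^{-1/2}$.

## 1 Introduction

This paper concerns greedy approximation of several functions of two variables by the same products of univariate functions. The dictionary is

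$$\Pi=\{u(x)v(y):\ \|u\|_{L_2}=\|v\|_{L_2}=1\}\subset L_2([0,1]^2).$$

For one kernel the problem goes back to E. Schmidt [10]. The Pure Greedy Algorithm produces the Schmidt expansion, whose partial sums are best bilinear approximants. If the singular values sum to at most one, the error after $m$ steps is at most $m^{-1/2}$.

Lutoborski and Temlyakov [9] proposed a simultaneous Schmidt expansion of $N$ kernels, in which only the coefficients depend on the kernel. This was their motivation for the Vector Weak Greedy Algorithm. Their estimate for its rate, and the later one of Leviatan and Temlyakov [6], hold for every dictionary and have exponents that tend to zero as $N$ grows. One may hope to do much better for $\Pi$, where nothing is lost when $N=1$. We determine how much better one can do, up to absolute constants in the exponent and factors polynomial in $N$.

The closest lower estimates known to us concern one element and a dictionary built for the purpose. Livshitz and Temlyakov [8] showed that the exponent of the Weak Greedy Algorithm is $O(t)$. Klusowski and Siegel [4] showed that the exponent $0.182\ldots$ is sharp for the Pure Greedy Algorithm. Here the dictionary is prescribed, and for $t=1$ any loss must come from the interaction of the kernels.

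Our upper estimates use a determinant. Volume arguments have been applied to other greedy methods in [2], [3], [7]. The lower estimates rest on a family of matrices that the algorithm copies again and again, losing little of the norm. One step of this construction amplifies very small entries, in the spirit of Wilkinson's example of growth in Gaussian elimination [11].

## 2 The Algorithm. Main Results

All spaces are real. We identify a kernel $f\in L_2([0,1]^2)$ with its integral operator and write $u\otimes v$ for $u(x)v(y)$. Then $\|f\|$ is the Hilbert–Schmidt norm, and

$$\|f\|_\Pi:=\sup_{g\in\Pi}|\langle f,g\rangle|$$

is the operator norm. The supremum is attained. For a dictionary $\mathcal D$, let $\mathcal A_1(\mathcal D)$ be the closed convex hull of $\pm\mathcal D$. Thus $\mathcal A_1(\Pi)$ is the unit ball of the nuclear norm. The letters $c,C$ denote positive absolute constants, which may change from line to line.

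**Algorithm 1 (Vector Weak Greedy Algorithm, VWGA, [9])** *Let $0<t\le1$ and $f_0^i:=f^i$, $i=1,\dots,N$. For $m\ge1$:*

*1. Choose any $\varphi_m\in\mathcal D$ with*
$$\max_i|\langle f_{m-1}^i,\varphi_m\rangle|\ge t\max_i\sup_{g\in\mathcal D}|\langle f^i_{m-1},g\rangle|.$$

*2. Put $f_m^i:=f_{m-1}^i-\langle f_{m-1}^i,\varphi_m\rangle\varphi_m$, $i=1,\dots,N$.*

For $f^i\in\mathcal A_1(\mathcal D)$, the squared error is estimated in [9] with the exponent $t/(2N+t)$. The following better exponent is due to Leviatan and Temlyakov [6]. We recall the short proof in Section 3.

**Theorem 1** *For any dictionary $\mathcal D$, any $f^1,\dots,f^N\in\mathcal A_1(\mathcal D)$ and $m\ge1$,*
$$\sum_{i=1}^N\|f_m^i\|^2\le N^2(t^2m)^{-t/(2\sqrt N+t)}.$$

We now take $\mathcal D=\Pi$ and define

$$r_m(N,t):=\sup\max_i\|f_m^i\|,$$

where the supremum is over $f^1,\dots,f^N\in\mathcal A_1(\Pi)$ and all realizations of the VWGA. A kernel with $2m$ singular values equal to $1/(2m)$ shows that

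$$r_m(N,t)\ge\tfrac12m^{-1/2}.\tag{1}$$

**Theorem 2** *Let $N,m\ge2$ and $1/2\le t\le1$. Put*
$$\ell:=\min\Big\{\ln m,\ \ln\frac1{1-t}\Big\},\qquad\gamma:=\min\Big\{1,\ \frac1{\sqrt N}+\frac\ell N\Big\},$$
*with $\ell=\ln m$ for $t=1$. Then*
$$N^{-C}m^{-C\gamma}\le r_m(N,t)\le N^Cm^{-c\gamma}.$$

When $t$ is close enough to one, the exponent can be found exactly.

**Theorem 3** *If $1-t\le e^{-769N}$, in particular if $t=1$, then*
$$r_m(N,t)\le e^{CN}m^{-1/2},\qquad m\ge1.$$

Both exponentials in Theorem 3 are necessary, even if $1/2$ is replaced by any smaller fixed positive exponent.

**Corollary 1** *Let $0<\alpha\le1/2$ and let $N$ be sufficiently large depending on $\alpha$. Then*
$$e^{c\alpha^2N}\le\sup_{m\ge1}m^\alpha r_m(N,1)\le e^{CN}.$$
*For $1/2\le t<1$, the quantity $\sup_mm^\alpha r_m(N,t)$ is finite if $1-t\le e^{-CN}$ and infinite if $1-t\ge e^{-c\alpha N}$.*

The lower estimates come from the following example.

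**Theorem 4** *There are absolute constants $q_0\ge8$ and $C_0\ge1$ with the following property. Let $q\ge q_0$ and $L\ge4$ be integers with $C_0q(L+q)\le N$. Assume that*

*(a) $t=1$, or*

*(b) $1-t^2\ge2^{1-L}$.*

*Then there are kernels $f^1,\dots,f^N\in\mathcal A_1(\Pi)$ of finite rank and a realization of the VWGA such that*
$$\max_i\|f_m^i\|\ge N^{-C}m^{-C/q}$$
*for $1\le m\le(3/2)^L$ in case (a), and for all $m\ge1$ in case (b).*

For fixed $t<1$ and large $N$ we may take $q$ of order $\sqrt N$ in case (b). So for every fixed $t<1$ the exponent in Theorem 1 has the correct order in $N$, already for the dictionary $\Pi$.

## 3 Upper Estimates

Denote

$$E_m:=\sum_i\|f_m^i\|^2,\qquad s_m:=\max_i\sup_{g\in\mathcal D}|\langle f_m^i,g\rangle|,\qquad Y_m:=E_m-E_{m+1}.$$

Then $E_0\le N$, $s_0\le1$, and

$$Y_m=\sum_i\langle f_m^i,\varphi_{m+1}\rangle^2\ge t^2s_m^2.\tag{2}$$

**Proof of Theorem 1.** We may assume $E_m>0$. Put $\beta:=t/\sqrt N$ and

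$$b_k:=N+\sum_{j<k}\sum_i|\langle f_j^i,\varphi_{j+1}\rangle|.$$

The number $b_k$ bounds the sum of the $\mathcal A_1$-norms of the $f_k^i$, so $E_k\le s_kb_k$. By (2) and the Cauchy inequality,

$$Y_k\ge ts_kY_k^{1/2}\ge\beta E_k(b_{k+1}-b_k)/b_k.$$

Since $(1-\beta x)(1+x)^\beta\le1$ for $x\ge0$, the sequence $E_kb_k^\beta$ does not increase. Hence $E_mb_m^\beta\le N^{1+\beta}$. For $k<m$ we also have $E_{k+1}^{-1}-E_k^{-1}\ge Y_k/E_k^2\ge t^2/b_m^2$, so $E_m\le b_m^2/(t^2m)$. Together these give $E_m^{2+\beta}\le N^{2+2\beta}(t^2m)^{-\beta}$, which implies the theorem. ∎

In the rest of this section $\mathcal D=\Pi$ and $t\ge1/2$. The positive operator $G_m:=\sum_if_m^i(f_m^i)^*$ has trace $E_m$ and operator norm at most $Ns_m^2$. For $\lambda>0$ put

$$\Lambda_m(\lambda):=\ln\det(I+\lambda^{-2}G_m).$$

**Lemma 1** *If $s_m>0$, then*
$$\Lambda_{m+1}(\lambda)-\Lambda_m(\lambda)\le\ln\Big(16Y_m\big(s_m^{-2}+(1-t^2)\lambda^{-2}\big)\Big).$$

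**Proof.** Let $\varphi_{m+1}=u\otimes v$ and $y_j:=\langle f_m^jv,u\rangle$. Choose $i$ with $|y_i|\ge ts_m$. Then $f_m^iv=y_iu+z$, where $z\perp u$ and $\|z\|^2\le(1-t^2)s_m^2$. Put $\kappa:=(1+\|z\|^2/\lambda^2)^{1/2}$ and

$$Q_m(x):=\lambda^2\|x\|^2+\sum_j\|(f_m^j)^*x\|^2.$$

We have

$$(f_{m+1}^j)^*x=(f_m^j)^*x-y_j\langle x,u\rangle v,\tag{3}$$

so $Q_m$ and $Q_{m+1}$ agree on $u^\perp$. By the Schur complement formula,

$$e^{\Lambda_{m+1}(\lambda)-\Lambda_m(\lambda)}=\frac{\min\{Q_{m+1}(x):\langle x,u\rangle=1\}}{\min\{Q_m(x):\langle x,u\rangle=1\}}.$$

Let $x$ minimize the denominator. From $y_i=\langle v,(f_m^i)^*x\rangle-\langle z,x\rangle$ we get $|y_i|\le\kappa Q_m(x)^{1/2}$. By (3), and since $\kappa Y_m^{1/2}\ge|y_i|$,

$$Q_{m+1}(x)^{1/2}\le Q_m(x)^{1/2}+Y_m^{1/2}\le\frac{2\kappa Y_m^{1/2}}{|y_i|}\,Q_m(x)^{1/2}.$$

It remains to square and use $|y_i|\ge s_m/2$. ∎

By (2), $\sum s_m^2\le4N$. Let $m_k$ be the least $m$ with $s_m\le2^{-k}$, and put $a_k:=E_{m_k}$. Then $0=m_0\le m_1\le\dots$, and (2) gives

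$$m_k-m_{k-1}\le4^{k+1}a_{k-1},\qquad m_k\le4^{k+1}N.\tag{4}$$

**Lemma 2** *Let $L\ge1$, $1-t^2\le e^{-L}$, and $1\le\rho\le\min\{3,\,1+L/(384N)\}$. Then for all $n\ge0$*
$$\rho^na_n\le CN^2\sum_{k=0}^n\rho^k\min(1,e^L2^{-k}).$$

**Proof.** Fix $k$ and take $\lambda^2=e^{-L}4^{-k}$. The eigenvalues of $G_{m_k}$ lie in $[0,N4^{-k}]$. On this interval concavity gives $\ln(1+x/\lambda^2)\ge L4^kx/N$. Hence

$$a_k\le\frac NL4^{-k}\Lambda_{m_k}(\lambda).\tag{5}$$

The trace of $G_0^{1/2}$ is the nuclear norm of the block operator $(f^1,\dots,f^N)$, which is at most $N$. Since $\ln(1+x^2)\le x$ for $x\ge0$, we obtain $\Lambda_0(\lambda)\le N/\lambda$.

Let $m_{j-1}\le m<m_j$ with $1\le j\le k$. Then $s_m>2^{-j}$ and $w:=4^{j+1}Y_m\ge1$. By Lemma 1,

$$\Lambda_{m+1}(\lambda)-\Lambda_m(\lambda)\le\ln(32\cdot4^kY_m)=\ln(8\cdot4^{k-j}w)\le3(1+k-j)w.$$

Sum these inequalities and substitute in (5). Using also $a_k\le N$, we get

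$$a_k\le N^2\min(1,e^L2^{-k})+\frac{12N}L\sum_{j=1}^k(1+k-j)4^{j-k}(a_{j-1}-a_j).\tag{6}$$

Put $\Sigma:=\sum_{k=0}^n\rho^ka_k$. We have

$$\sum_{p\ge0}(1+p)(\rho/4)^p\le16,\qquad\sum_{j=1}^n\rho^j(a_{j-1}-a_j)\le a_0+(\rho-1)\Sigma.$$

Multiplying (6) by $\rho^k$ and summing therefore gives

$$\Sigma\le N^2\sum_{k=0}^n\rho^k\min(1,e^L2^{-k})+192N^2+\tfrac12\Sigma.$$

The sum on the right is at least one, and the lemma follows. ∎

**Proof of Theorem 3.** Apply Lemma 2 with $L=768N$ and $\rho=3$. It gives $a_n\le B2^{-n}$ with $B=CN^2e^L$. By (4), $m_n\le16B2^n$. If $16B2^n\le m<32B2^n$ for some $n\ge0$, then $E_m\le a_n\le32B^2/m$. For $m<16B$ the same bound follows from $E_m\le a_0\le B$. ∎

**Proof of the upper estimate in Theorem 2.** Since $r_m\le1$, we may assume $m\ge4N$. Theorem 1 gives $r_m\le N^Cm^{-c/\sqrt N}$. Put $L:=\frac14\min(\ell,N)$, so that $\gamma\le N^{-1/2}+4L/N$. If $L<1$, then $\gamma\le5N^{-1/2}$ and we are done.

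Let $L\ge1$. Then $1-t^2\le2e^{-4L}\le e^{-L}$. Apply Lemma 2 with $\rho=1+L/(384N)\le3/2$. Splitting the sum at $k=2L$, we obtain

$$a_n\le CN^2(2L+5)\rho^{2L-n}.$$

Take $n=\lfloor\log_4(m/(4N))\rfloor$. Then $m_n\le m$ by (4). Since $2L\le\frac12\ln m$ and $\log_4m\ge0.7\ln m$,

$$E_m\le CN^4\rho^{-(\ln m)/5}\le CN^4m^{-cL/N}.$$

The better of the two estimates proves the assertion. ∎

## 4 Lower Estimates

We prove Theorem 4. Fix $q$, $L$ and one of the cases (a), (b), and put $\delta:=2^{-L/2}\le1/4$.

We first show that the algorithm can be made to update only selected components. We then build a finite family of matrices which, while being consumed, splits each of $q$ other copies of the same family into two. Repeating this nearly doubles the number of copies in each generation, and loses only a fraction $O(1/q)$ of the squared norm.

For $g\in\Pi$ write $T_ga:=a-\langle a,g\rangle g$. Consider a vector of kernels $a^1,\dots,a^N$. A *move* $(g,S)$ replaces $a^j$ by $T_ga^j$ for $j\in S$ and leaves the other components unchanged. It is *legal at scale $s>0$* if

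- $|\langle a^i,g\rangle|\ge ts$ for some $i\in S$ before the move, and
- every component has operator norm at most $s$, both before and after the move.

Divide the indices into three *teams*. Call $S$ *admissible* if its intersection with each team is either the whole team or has at most five elements.

**Lemma 3** *There is an integer $R\le8(N+1)^{15}$ with the following property. Let $(a_k^j)_{j\le N}$, $k=0,1,\dots$, be the successive states in a finite or infinite sequence of legal moves with admissible sets. Then there are kernels $f^j$ and a realization of the VWGA such that the singular values of $f_{Rk}^j$ are those of $a_k^j$, each repeated $R$ times.*

**Proof.** We use the standard construction of signs with limited independence from a linear code (see [1]). Let $n$ be the least integer with $2^n>(N+1)^5$. Choose $N$ vectors of $\mathbb F_2^n$ successively, each different from all sums of at most five earlier ones, including the empty sum. Any six or fewer of them are linearly independent. Place the vectors of the three teams in the three different summands of $\mathbb F_2^{3n}$, and call the results $\chi_j$. If $S$ is admissible, then $W:=\operatorname{span}\{\chi_j:j\in S\}$ contains no $\chi_j$ with $j\notin S$.

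Put $R:=2^{3n}$. Let $Z_j$ be the diagonal $R\times R$ matrix with entries $(-1)^{\chi_j\cdot x}$, $x\in\mathbb F_2^{3n}$. We represent the state $(a^j)$ by the Kronecker products $a^j\boxtimes Z_j$. They act on $L_2([0,1])^R$, which we identify isometrically with $L_2([0,1])$.

Consider a move $(g,S)$. On each coset of $W^\perp$ take a Walsh basis. Together these form an orthonormal basis $w_1,\dots,w_R$ of $\mathbb R^R$, each vector having constant modulus on one coset and vanishing elsewhere. For $j\in S$ the entries of $Z_j$ are constant on each coset, so $Z_jw_p=\pm w_p$. For $j\notin S$ they sum to zero on each coset, so $\langle Z_jw_p,w_p\rangle=0$.

Make $R$ steps with the elements $g\boxtimes w_pw_p^{T}\in\Pi$, $p=1,\dots,R$. The components with $j\notin S$ are orthogonal to all of them and do not change. For $j\in S$, the component is block diagonal in the basis $(w_p)$, with blocks $\pm a^j$. Step $p$ replaces block $p$ by $\pm T_ga^j$. Thus all operator norms stay at most $s$, and at every step some inner product has modulus at least $ts$. These are valid steps of the VWGA, and they end at the representation of the new state. ∎

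We need some terminology. Two kernels are *separated* if their ranges are orthogonal and the ranges of their adjoints are orthogonal. The operator norm of a sum of pairwise separated kernels is the largest of their operator norms.

A *site* of size $d$ consists of orthonormal *rows* $e_1,\dots,e_d$ and orthonormal *columns* $h_1,\dots,h_d$ in $L_2([0,1])$. A matrix $B$ is placed on the site as $\sum B_{\mu\nu}e_\mu\otimes h_\nu$.

A *tool* is a component equal to some $g\in\Pi$. To *spend* it on some other components is to make the move $(g,S)$, where $S$ consists of the tool and those components. The tool then vanishes. A *store* is a matrix with entries of modulus at most $1/2$ and with at most one nonzero entry in each row and each column.

The next lemma turns a store into a tool.

**Lemma 4** *There are an absolute constant $d_0$, a diagonal $d_0\times d_0$ store $D$ with $D_{11}=0$, and a finite sequence of projections $T_g$ that carries $D$ to $\operatorname{diag}(1,0,\dots,0)$. Each $g$ is a $d_0\times d_0$ matrix of rank one and norm one, and all intermediate matrices have operator norm at most one.*

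**Proof.** A transition $a\to b$ is such a projection whenever $b-a$ has rank one and is orthogonal to $b$. Erasing an entry is one example. Direct calculation verifies the chains

$$\begin{pmatrix}0&0\\0&4\end{pmatrix}\to\begin{pmatrix}1&1\\-1&3\end{pmatrix}\to\dots\to\begin{pmatrix}1&0\\0&0\end{pmatrix},\tag{7}$$

where the dots stand for erasing three entries, and

$$\begin{pmatrix}85&0\\0&40\end{pmatrix}\to\begin{pmatrix}88&6\\-6&28\end{pmatrix}\to\begin{pmatrix}90&0\\0&10\end{pmatrix}\to\begin{pmatrix}90&0\\0&0\end{pmatrix}.\tag{8}$$

The operator norms in (7) are at most $4$. Those in (8) are at most $90$, because the second matrix is $\operatorname{diag}(30,-30)$ plus $\sqrt{3400}$ times a rotation.

Choose $n$ with $(17/18)^n\le1/8$, put $x_k:=(17/18)^{n-k}$, and let

$$D:=\operatorname{diag}\big(0,\ 4x_0,\ \tfrac49x_1,\dots,\tfrac49x_n\big).$$

Use (7), multiplied by $x_0$, in coordinates $1,2$. Then for $k=1,\dots,n$ use (8), multiplied by $x_k/90$, in coordinates $1,k+2$. After these chains the first entry equals successively $x_0,x_1,\dots,x_n=1$. ∎

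Lemma 4 will be used as follows. Let $e,h$ be the first row and column of a site, and let $u$ be a unit vector orthogonal to all its rows. Suppose a component equals

$$(xe+yu)\otimes h+x'D+b,\qquad x^2+y^2\le1,\quad x'^2+y^2\le1.$$

Here $D$ is placed on $e,h$ and $d_0-1$ further rows and columns. The kernel $b$ involves none of these rows and columns, nor the row $u$, and $\|b\|_\Pi\le1$. Spend on this component the tool $e\otimes h$, and then the tools of Lemma 4. The result is $(x'e+yu)\otimes h+b$. Its operator norm never exceeds one, since orthogonality of the ranges gives

$$\|x'a+yu\otimes h\|_\Pi^2\le x'^2+y^2$$

for every intermediate matrix $a$ of Lemma 4. We call this a *reset to $x'$*. It consumes a bounded number of tools, all lying on the site.

**Lemma 5** *Take a site of size $3d_0$, with $e,h,u$ as above, and let $p\ge1$. There is a family of at most $C(L+p)$ components with the following properties.*

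*1. Each starts as a tool or a store on the site. In case (a) the term $\delta u\otimes h$, called a seed, is added to some of the stores.*

*2. After a sequence of moves that are legal at scale $1$ and have $|S|\le5$, exactly $p$ components equal $2^{-1/2}(e+u)\otimes h$ and all others vanish. These $p$ components start as stores without seeds.*

*3. The moves involve only the rows and columns of the site and the row $u$.*

**Proof.** Put

$$\beta_l:=2^{-l/2},\qquad g_l:=\Big(\sqrt{1-\beta_l^2}\,e+\beta_lu\Big)\otimes h,\qquad l=1,\dots,L.$$

Level $l$ consists of $p_l$ components, where $p_1=p$ and $p_{l+1}=2\lceil p_l/4\rceil$. Then $\sum p_l\le2p+4L$. Each of these components contains multiples of three copies of $D$, which share the zero first row and column and otherwise occupy different coordinates. It is thus a store that can be reset three times, to values chosen in advance. An unneeded copy gets coefficient zero. The remaining components are the tools for the resets. We turn every component of level $l$ into $g_l$, in the order $l=L,\dots,1$.

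In case (a), give each component of level $L$ a seed. One reset turns it into $g_L$.

In case (b), choose $0<\phi\le\pi/4$ with $\sin\phi\cos\phi=\delta$. Then $\sin^2\phi\le2\delta^2\le1-t^2$, so $\cos\phi\ge t$. Reset the component to $1$. Make a move on this component alone with $g=(e\cos\phi-u\sin\phi)\otimes h$. This move is legal, and it replaces $e\otimes h$ by $(e\sin^2\phi+\delta u)\otimes h$. A second reset gives $g_L$.

Suppose level $l+1$ is ready. Put $\beta:=\beta_{l+1}\le1/2$ and $\omega:=\sqrt{1-\beta^2}$. Applied to $(xe+yu)\otimes h$, the projection $T_{g_{l+1}}$ changes $y$ to $\omega^2y-\beta\omega x$ and does not increase $x^2+y^2$. Divide level $l$ into groups of at most four components, and give each group two tools from level $l+1$.

Reset the members of a group to $-1$ and spend the first tool on them. Now $y=\beta\omega\le\sqrt3/4$. Reset them to $-\xi$, where $0\le\xi\le\sqrt{13}/4$, and spend the second tool. Now $y=\beta\omega(\omega^2+\xi)$. For $\xi=0$ this is less than $\beta$. For $\xi=\sqrt{13}/4$ it is at least

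$$\frac{\sqrt3\,(3+\sqrt{13})}8\,\beta>\sqrt2\,\beta.$$

We can therefore choose $\xi$ so that $y=\sqrt2\beta=\beta_l$. The third reset gives $g_l$. ∎

We next combine these families to act on an entry lying entirely outside the site. Put $d:=18d_0$.

**Lemma 6** *Take a site of size $d$. Let $u_0,u_1,u_2$ be orthonormal and orthogonal to its rows, and let $v_0,v_1,v_2$ be orthonormal and orthogonal to its columns. For $q\ge q_0$ there is a family of at most $C(L+q)$ components, called a splitter, with the following properties.*

*1. Each starts as a tool or a store on the site, whose matrix does not depend on the $u_k,v_k$. In case (a) some stores also carry one seed $\pm\delta u_k\otimes h$ or $\pm\delta e\otimes v_k$, where $e$ is a row and $h$ a column of the site.*

*2. A sequence of moves that are legal at scale $1$ and have $|S|\le5$ makes all components vanish. The moves involve only the site, the rows $u_k$ and the columns $v_k$.*

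*3. Some of these moves are designated public. The projections $T_g$ of the public moves, applied in order, carry*
$$u_0\otimes v_0\quad\text{to}\quad\theta(u_1\otimes v_1+u_2\otimes v_2),$$
*where $\theta$ depends only on $q$ and $e^{-C/q}\le\sqrt2\,\theta\le1$.*

**Proof.** Let $U$ and $V$ be the spans of the $u_k$ and of the $v_k$. Divide the site into six diagonal blocks of size $3d_0$. Denote their first rows and columns by $(\bar e_k,\bar h_k)$ and $(\hat e_k,\hat h_k)$, $k=0,1,2$.

Apply Lemma 5 with $p=3q$ and $u=u_k$ in the first three blocks. Apply its transposed version with $v_k$ in the other three. Let the six families share their $3q$ final components, by adding the corresponding initial stores. Kernels belonging to different blocks are separated, so all moves remain legal. We obtain $3q$ copies of

$$F:=\sum_k\tilde u_k\otimes\bar h_k+\sum_k\hat e_k\otimes\tilde v_k,\qquad\tilde u_k:=\frac{\bar e_k+u_k}{\sqrt2},\quad\tilde v_k:=\frac{\hat h_k+v_k}{\sqrt2}.$$

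This is a partial isometry of rank six.

Let $e$ range over the six first rows and $h$ over the six first columns. On further components prepare $3q$ copies of each of the tools

$$\frac{\bar e_0\pm u_k}{\sqrt2}\otimes h,\qquad e\otimes\frac{\bar h_0\pm v_k}{\sqrt2},\qquad e\otimes h.\tag{9}$$

The first two kinds come from a bounded number of applications of Lemma 5, with coordinates permuted or transposed. A pair of the first kind, with opposite signs, erases the entries $(\bar e_0,h)$ and $(u_k,h)$ and changes no others. A pair of the second kind acts similarly. Thus one full set of the projections (9) erases all entries $(u_k,h)$, $(e,v_k)$, $(e,h)$ and fixes $U\otimes V$.

Take any unit vectors $u=\sum\xi_ku_k$ and $v=\sum\zeta_kv_k$, and put

$$g:=\frac12\Big(\sum_k\xi_k\tilde u_k+\sum_k\zeta_k\hat e_k\Big)\otimes\Big(\sum_k\xi_k\bar h_k+\sum_k\zeta_k\tilde v_k\Big).$$

Then $g\in\Pi$ and $\langle F,g\rangle=1$. The orthogonal projection of $g$ onto $U\otimes V$ is $\frac14u\otimes v$.

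A *round* consists of the following moves, each on a single component. Make a public move with $g$ on a copy of $F$. Remove the remaining partial isometry of rank five by five moves that are not public. Then spend one full set of tools (9) in public moves. All these moves are legal. The public projections of a round act on $b\in U\otimes V$ by

$$b\mapsto b-\tfrac1{16}\langle b,w\rangle w,\qquad w=u\otimes v.\tag{10}$$

We have $3q$ rounds, and may choose $u,v$ freely in each.

We now use the familiar fact that many small steps can turn a vector with little loss of length (compare [5]). Let $x,y$ be an orthonormal basis of a plane in $U\otimes V$ whose nonzero elements all have rank one. For $w=x\sin\psi-y\cos\psi$, the map (10) sends $x$ to

$$\big(1-\tfrac1{16}\sin^2\psi\big)x+\tfrac1{16}\sin\psi\cos\psi\;y.$$

The angle of rotation is $\psi/16+O(\psi^3)$, and the new length lies in $[1-\psi^2/16,1]$. For $q\ge q_0$, choose $\psi\le C/q$ so that the angle is $\pi/(2q)$. Repeating this $q$ times, with the basis rotated each time, sends $x$ to $\eta y$, where $e^{-C/q}\le\eta\le1$. The orthogonal complement of the plane in $U\otimes V$ is fixed.

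Use $q$ rounds to send $u_0\otimes v_0$ to $\eta\,u_0\otimes(v_1+v_2)/\sqrt2$. For $k=1,2$, use $q$ rounds to send $u_0\otimes v_k$ to $\eta\,u_k\otimes v_k$. The last two planes are orthogonal, so the lemma holds with $\theta=\eta^2/\sqrt2$. ∎

**Proof of Theorem 4.** Take $qd^2$ splitters on one site, with disjoint sets of components. Index them by $(p,\mu,\nu)$, where $1\le p\le q$ and $1\le\mu,\nu\le d$. Let $B^1,\dots,B^M$ be all their initial matrices, without seeds. Each $B^j$ is a tool or a store, at least one is a tool, and $M\le Cq(L+q)$. Choose $C_0$ so that $3M\le N$, and form three teams of $M$ components. Any remaining components are zero and are attached to one of the teams.

*The cells.* A *cell* has a generation $n\ge0$, a team $z\in\mathbb Z/3\mathbb Z$, and its own site of size $d$. Different cells have mutually orthogonal rows and mutually orthogonal columns. A cell is *filled* if, for every $j\le M$, component $j$ of its team contains the summand $\theta^nB^j$ placed on its site.

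We define all cells in advance. In generation $n$ each team has $K_n$ *proper* cells, with $K_0=q$. Of these, $\lceil K_n/q\rceil$ are *workers* and the others are *parents*. Add new, empty parents until the team has $q\lceil K_n/q\rceil$ parents. Each parent has two *children*, in the same team and the next generation. The children of proper parents are the proper cells of that generation. The children of empty parents stay empty and have no later role. Thus $K_{n+1}=2(K_n-\lceil K_n/q\rceil)$, and induction gives

$$q(3/2)^n\le q(2-4/q)^n\le K_n\le q2^n.\tag{11}$$

In generation $n$, distribute the parents of team $z+(-1)^n$ among the workers of team $z$, giving $q$ to each. For the splitter $(p,\mu,\nu)$ of a worker, let $u_0,u_1,u_2$ be the $\mu$th rows of its $p$th assigned parent and of that parent's two children. Let $v_0,v_1,v_2$ be their $\nu$th columns.

The *territory* of a worker consists of the worker, its assigned parents and their children. Different workers of one team have disjoint territories. Indeed, the only cell of that team in a territory is the worker itself. For workers of the same generation, the other cells differ by construction. For consecutive generations, they belong to different teams. For generations further apart, they belong to different generations.

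*The process.* Initially the proper cells of generation $0$ are filled. In case (a) we also add the seeds of all workers of generations $n<L$, multiplied by $\theta^n$. We treat the generations in order, for $n<L$ in case (a) and for all $n$ in case (b).

In generation $n$ the workers act one at a time. A worker runs its splitters in succession at scale $s=\theta^n$. In each public move we enlarge $S$ by the whole team of the assigned parents. All resulting sets are admissible.

We claim that all moves are legal, and that between the runs of workers the state consists exactly of

- the filled proper cells of generation $n$ that have not yet been treated,
- the filled children of the proper parents already treated in this generation, and
- the seeds of the workers that have not yet run.

Assume that this description holds just before a worker $X$ runs. Seeds in one component belong to disjoint territories. They are therefore separated, and their sum has operator norm at most $\delta s$. If $B^j$ is a tool, component $j$ has no seeds and has operator norm at most $s$. If $B^j$ is a store, the bound is $s/2+\delta s\le s$. This settles the team that takes no part in the run.

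Consider the team of $X$. The matrices and seeds of $X$ are $s$ times the initial data of its splitters. All other summands involve only cells outside its territory. They are separated from everything that occurs in the run, they do not change, and their sum has operator norm at most $s$. Lemma 6 supplies the required inner products and norm bounds for this team. At the end the matrices and seeds of $X$ have vanished.

Consider the team of the parents. We first check that its seeds do not change. A seed of a worker $X'$ has one factor on the site of $X'$. The other factor lies on the site of a cell $Z$ of a different team, whose generation is at least that of $X'$. The seed is orthogonal to every $g$ used by $X$ unless both $X'$ and $Z$ lie in the territory of $X$. In that case $Z=X$, because $Z$ is not in the parents' team. Also $X'$, being a worker, must be one of the children, and so has generation $n+1$. This is impossible, since $Z$ has generation $n$.

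The matrices of cells outside the territory do not change either. The entry $(\mu,\nu)$ of the $p$th parent is affected only by the splitter $(p,\mu,\nu)$, because the space $U\otimes V$ of that splitter is orthogonal to every $g$ used by the others. By Lemma 6, this entry is removed and appears in both children, multiplied by $\theta$. Hence the description of the state is preserved.

It remains to bound the operator norms in the parents' team during the run. At any moment, only the image of the entry being processed involves the site of $X$. If $B^j$ is a tool, the images of the matrices of different parents are pairwise separated. Each has Hilbert–Schmidt norm at most $s$, since only orthogonal projections have been applied to it. If $B^j$ is a store, the images of the individual nonzero entries are pairwise separated, and each has Hilbert–Schmidt norm at most $s/2$. In both cases these images are also separated from the matrices of cells outside the territory. Adding the seeds, which occur only in stores, leaves the operator norm at most $s$. The claim is proved.

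*The estimates.* Each initial component has finite rank. By (11) and $\theta\le2^{-1/2}$, its nuclear norm is at most

$$qd+\delta\sum_{n<L}K_n\theta^n\le qd+q2^{-L/2}\sum_{n<L}2^{n/2}\le(d+3)q.$$

Let $n\ge1$, with $n\le L$ in case (a). When generation $n-1$ has been treated, at least $K_{n-1}\ge(3/2)^n$ moves have been made. At that moment a component for which $B^j$ is a tool has squared norm

$$K_n\theta^{2n}\ge\big((1-2/q)\cdot2\theta^2\big)^n\ge e^{-Cn/q}.$$

Apply Lemma 3 and divide all kernels by $R(d+3)q$. They now belong to $\mathcal A_1(\Pi)$. The norms of the residuals do not increase with $m$, so

$$\max_i\|f_m^i\|\ge\frac{e^{-Cn/q}}{\sqrt R\,(d+3)q}\ge N^{-C}e^{-Cn/q},\qquad m\le(3/2)^n.$$

Taking the least $n\ge1$ with $m\le(3/2)^n$ completes the proof. In case (a) the realization is continued arbitrarily after the last move. ∎

**Proof of the lower estimate in Theorem 2.** Put

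$$c_0:=\frac1{9C_0},\qquad q:=\lfloor c_0/\gamma\rfloor,\qquad L:=\lceil3\ell\rceil+4.$$

If $q<q_0$, then $\gamma$ is bounded below by an absolute constant, and (1) suffices. Otherwise $\gamma<1$, so $q\le c_0\sqrt N$ and $q\ell\le c_0N$. Hence $q(L+q)\le9c_0N$, and the size condition of Theorem 4 holds.

If $\ell=\ln m$, then $m\le(3/2)^L$. We use case (a), since a realization for $t=1$ is a realization for every $t$. Otherwise $1-t^2\ge e^{-\ell}\ge2^{1-L}$, and we use case (b). In both cases $1/q\le C\gamma$. ∎

**Proof of Corollary 1.** The upper bound and the finiteness assertion follow from Theorem 3. Let $C$ be the constant of Theorem 2 and put $b:=\alpha/(8C)$. If $N$ is large and $\ell\le bN+1$, then $C\gamma\le\alpha/2$, and therefore

$$m^\alpha r_m(N,t)\ge N^{-C}m^{\alpha/2}.$$

For $t=1$ take $m=\lceil e^{bN}\rceil$. For $1-t\ge e^{-bN}$ let $m\to\infty$. ∎

We close by comparing the simultaneous expansion with $N$ separate ones. Taking $\lfloor m/N\rfloor$ Schmidt terms from each kernel in $\mathcal A_1(\Pi)$ gives a common system of at most $m$ products, with error at most $(N/m)^{1/2}$. The orthogonal vector algorithm of [9] has the same guarantee for $t=1$. By Corollary 1, the VWGA has no guarantee of the form $e^{o(N)}m^{-\alpha}$ with fixed $\alpha>0$, even when every greedy step is exact.

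Our examples use the freedom in Algorithm 1 to choose among several maximizers. We do not know whether the same lower estimates hold for $t=1$ when the maximizer is required to be unique, up to sign, at every step.
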